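# An isoperimetric Efron–Stein inequality and half-sample confidence intervals for multiway data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a simple confidence interval for multiway data: recompute a scalar estimator on random halves of the rows and columns, and report the 2.5% and 97.5% percentiles. For dissociated exchangeable arrays, we show that its asymptotic coverage is at least $0.95-2\times10^{-7}$ under two conditions. The half-sample estimator must be asymptotically median unbiased, and no single row or column may have a non-negligible influence on the sign of its error. No moments, smoothness, rate of convergence or limit distribution are assumed, and the law may change with the sample size. The interval shrinks at the rate of the half-sample estimator. It agrees to first order with the full-sample Wald interval for asymptotically linear estimators, and it can be conservative under degeneracy. Analogous results hold for every fixed subsampling fraction, and for $K$-way arrays, networks and independent observations. The proof rests on an isoperimetric version of the Efron–Stein inequality.

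## 1. Introduction

Data indexed by several sets of entities, such as workers and firms, are dependent along each index. The distribution of an estimator then depends on which terms of its Hoeffding decomposition dominate, and the researcher rarely knows this. Chiang, Matsushita and Otsu (2021), hereafter CMO, build an empirical likelihood statistic from estimates that omit one row or one column. It has a chi-square limit when the linear terms dominate. In the degenerate Gaussian case its limit is stochastically smaller, because the upward bias of the jackknife (Efron and Stein, 1981) is then of first order. CMO also give a correction that restores the chi-square limit in that case.

Their finding raises a general question. The Efron–Stein inequality holds for every square-integrable statistic, but it only controls the expectation of a variance estimator. Is there an inequality of similar generality for *coverage probabilities*, with the chi-square case as the worst case? It would allow leave-out inference without deriving the limit distribution of each estimator in each regime. Those limits can be non-Gaussian, and even for the two-way mean they cannot be estimated uniformly consistently (Menzel, 2021).

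This paper proves such an inequality for percentile intervals computed from subsamples. Suppose that the subsample estimator is asymptotically median unbiased and that no unit is influential, in the sense of Assumption 1 below. Then the asymptotic non-coverage is bounded by the tail of a noncentral chi-square distribution with an explicit noncentrality. At the 95% level the noncentrality is tiny: the worst-case asymptotic coverage of the half-sample interval lies between $0.9499998$ and $0.95$. The interval needs no standard error, and it loses no length to first order when the estimator is asymptotically linear.

The argument does not estimate the sampling distribution. It studies the fraction of subsample estimates that fall below the true value. We show that the rescaled probit of this fraction is, in the limit, a monotone contraction of a standard normal variable. This follows from a finite-sample inequality for exchangeable arrays in which the jackknife plays the role of the gradient in Gaussian isoperimetry.

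The result has three limits. It requires a bound on the median bias. The interval can be conservative in degenerate Gaussian cases, where the corrected statistic of CMO is exact. And we do not know whether the term $2\times10^{-7}$ can be removed.

The closest earlier work is of two kinds. Hartigan (1969) introduced subsample percentile intervals and proved exact coverage for certain location estimators under symmetry. Hartigan (1975) and Wu (1990) justified subsample histograms in asymptotically normal problems. The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) needs only a bound on the median bias, and we take that condition from them. At the 95% level it uses five or six disjoint batches, and in regular problems it is about 40% longer on average than the Wald interval. Our theorem removes this loss at the price of a condition on influence, which cannot simply be dropped (Remark 2). It appears to be new even for independent observations.

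Other general methods need more structure. Subsampling with a vanishing fraction (Politis and Romano, 1994) requires a common limit law at the two sample sizes. Austern and Syrgkanis (2021) study the bootstrap beyond normality for approximately smooth, stable statistics. For arrays, uniformly valid procedures have been developed for particular classes, such as means, regression coefficients and U-statistics (Davezies, D'Haultfœuille and Guyonvarch, 2025; Hounyo, Lin, Song and Wang, 2026; Le Minh, 2026). Lin, Lunde and Sarkar (2020) prove the variance form of the Efron–Stein inequality for networks.

Several ideas in the proofs come from elsewhere. Theorem 3 is an analogue of the inequality of Bobkov (1997), and its proof is in the spirit of the martingale argument of Barthe and Maurey (2000). Lemma 1 adapts the level-one bound of Khot, Kindler, Mossel and O'Donnell (2007), whose Gaussian counterpart appears in Bakry and Ledoux (1996). Gaussian comparison under small influences is the theme of Mossel, O'Donnell and Oleszkiewicz (2010). Rescaled probits of resampling frequencies are used by Shimodaira (2002).

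Section 2 treats two-way data. Section 3 gives the general inequalities and two applications. Section 4 evaluates the constants. The remaining proofs are in the Appendix.

## 2. Benchmark case: Two-way subsample percentile intervals

### 2.1. Coverage

Let
$$X_{ij}=\tau(U_{i0},U_{0j},U_{ij}),\qquad i\le N,\ j\le M,\tag{2.1}$$
where the latent shocks are independent and uniform on $[0,1]$. Write $n=N+M$. Limits are taken as $\min(N,M)\to\infty$, with no restriction on $N/M$. The map $\tau$, the estimator and the scalar parameter $\theta$ may all depend on $(N,M)$.

We call rows and columns *units*. Fix $p\in(0,1)$. A *subsample* $A$ consists of $\lfloor pN\rfloor$ rows and $\lfloor pM\rfloor$ columns. Let $T(A)$ be a real statistic computed from that subarray and invariant to relabeling its rows and columns. We write $T$ for its value on a fixed subsample. Let $P^*$ and $E^*$ refer to a uniformly drawn subsample, given the data, and set
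$$\hat F(t)=P^*\{T(A)\le t\}.$$

Let $Z\sim N(0,1)$, with distribution function $\Phi$ and density $\phi$. For $\alpha\in(0,1)$, put
$$z=\Phi^{-1}(1-\alpha/2),\qquad L=\sqrt{p/(1-p)},\qquad \gamma=\Phi(-Lz).$$
The confidence interval is
$$[q_-,q_+]=\{t:\hat F(t)\ge\gamma,\ \hat F(t-)\le1-\gamma\}.\tag{2.2}$$
For $p=1/2$ we have $\gamma=\alpha/2$, so this is the plain percentile interval. Apart from ties, (2.2) compares
$$\ell(t)=\frac{1-p}{p}\,\{\Phi^{-1}(\hat F(t))\}^2$$
with the $\chi^2_1$ critical value.

The median bias of $T$ is
$$b_n=\Big[\tfrac12-\min\{\Pr(T\le\theta),\Pr(T\ge\theta)\}\Big]_+ .$$
Let $\hat F^{(i)}$ be the version of $\hat F$ that uses only subsamples omitting unit $i$. The largest influence of a unit is
$$\eta_n=\max_i\max\big\{|\hat F(\theta)-\hat F^{(i)}(\theta)|,\ |\hat F(\theta-)-\hat F^{(i)}(\theta-)|\big\}.$$

**Assumption 1.** (i) The data follow (2.1). (ii) $\limsup b_n\le b$ for a constant $b\in[0,\frac12-\gamma)$. (iii) $\eta_n\to0$ in probability.

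*Remark 1.* There is a simple sufficient condition for (iii). Fix a subsample, together with one spare row and one spare column. Let $\Delta_n$ be the largest absolute change in $T$ caused by replacing one unit of the subsample with the spare unit of the same type. We show in Appendix A.1 that
$$E\eta_n\le\Pr\{|T-\theta|\le\Delta_n\}.\tag{2.3}$$
Thus (iii) holds if the effect of any one unit is, with probability tending to one, smaller than the estimation error.

Define $\varepsilon>0$ as the unique solution of
$$E\,\Phi\big(L\min\{z,Z+\varepsilon\}\big)=\tfrac12+b.\tag{2.4}$$
The left side is continuous and strictly increasing in $\varepsilon$. It is below $1/2$ at zero and tends to $1-\gamma$, so the solution exists.

**Theorem 1.**

*(a) Under Assumption 1,*
$$\limsup\Pr\{\theta\notin[q_-,q_+]\}\le\Pr\{|Z+\varepsilon|>z\}.\tag{2.5}$$

*(b) Suppose Assumption 1(i)–(ii) holds and $\Delta_n=o_p(s_n)$ for constants $s_n>0$. Then the same bound holds for the interval $[q_--s_n,\,q_++s_n]$.*

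*(c) If $b=0$ and $\alpha=0.05$, the right side of (2.5) is at most $0.05+2\times10^{-7}$ when $p=1/2$, and at most $0.05+1.2\times10^{-5}$ for every $p\in(0,1)$.*

The theorem allows arbitrary sequences of laws. Hence (2.5) is uniform over any class on which Assumption 1(ii)–(iii) holds uniformly. The proof also applies when $\hat F$ is computed from $B_n\to\infty$ independently drawn subsamples.

Part (b) is useful when nothing is known about the distribution of $T$. For example, the size of a maximum matching in a bipartite network has $\Delta_n\le1$. Any $s_n\to\infty$ then gives an interval for the median of the subsample statistic, at every level of sparsity.

*Remark 2.* Some condition on influence is needed by any method. Let the rows carry independent $N(0,1)$ values and independent binary marks. Choose the marking probability so that a subsample contains no mark with probability $1/2$. Let $T$ be the mean of the row values, plus 2 if a mark is present. Then $T$ is asymptotically median unbiased for $\theta=1$.

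With probability tending to $2^{-1/p}$, the whole sample has no mark. On that event the data have the same law as in the model without marks, where $\theta=0$. A confidence set that shrinks to $0$ in the latter model therefore has asymptotic non-coverage at least $2^{-1/p}$ in the former. For half-samples this is 25%.

### 2.2. Length

**Theorem 2.** *Let the data follow (2.1).*

*(a) If $T-\theta=O_p(s_n)$, then $q_\pm-\theta=O_p(s_n)$.*

*(b) Let $\xi_{i0}$ and $\xi_{0j}$ be centered functions of $U_{i0}$ and $U_{0j}$, with one function for rows and one for columns. Let $\sigma^2=\operatorname{Var}(\xi_{10})/N+\operatorname{Var}(\xi_{01})/M\in(0,\infty)$. Suppose that the variables $\xi_{i0}/(N\sigma)$ and $\xi_{0j}/(M\sigma)$ together satisfy Lindeberg's condition, and that*
$$T(A)=\theta+\frac1{\lfloor pN\rfloor}\sum_{\text{rows }i\in A}\xi_{i0}+\frac1{\lfloor pM\rfloor}\sum_{\text{columns }j\in A}\xi_{0j}+o_p(\sigma).$$
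*Then*
$$q_\pm=\theta+\frac1N\sum_{i=1}^N\xi_{i0}+\frac1M\sum_{j=1}^M\xi_{0j}\pm z\sigma+o_p(\sigma),$$
*and the coverage tends to $1-\alpha$.*

In the non-degenerate case, (2.2) is therefore the full-sample Wald interval to first order, although each half-sample contains only a quarter of the cells. The sample mean in a Gaussian additive effects model satisfies both Theorem 2(b) and Assumption 1 with $b=0$. So the bound of Theorem 1(c) for $p=1/2$ is within $2\times10^{-7}$ of the best possible.

*Remark 3.* If a deterministic bias is added to the expansion in Theorem 2(b), so that the median bias tends to $b$, the non-coverage tends to $\Pr\{|Z+e|>z\}$ with $e=\Phi^{-1}(\frac12+b)/\sqrt p$. This $e$ solves (2.4) with the truncation at $z$ removed. Up to that truncation, a linear normal estimator is the worst case among all estimators with the same median bias and no influential unit.

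## 3. Generalizations

### 3.1. Multiway arrays and networks

Fix $K\ge1$, and let there be countably many units of each of $K$ types. The *size* of a finite set $R$ of units is the vector of its numbers of units of each type. We write $R_k$ for its units of type $k$, and $R-i$ for $R\setminus\{i\}$.

A *kernel of order* $\mathbf m=(m_1,\dots,m_K)$ is a family of real random variables $h(A)$, indexed by the sets of size $\mathbf m$, with two properties:

- Its joint law is invariant under permutations of units within types.
- For disjoint $R$ and $R'$, the families $\{h(A):A\subset R\}$ and $\{h(A):A\subset R'\}$ are independent.

Section 2 is the case $K=2$. Symmetric statistics of dissociated, separately exchangeable $K$-way arrays are kernels. With $K=1$, so are symmetric statistics of i.i.d. observations, of dissociated dyadic arrays, and of graphon networks of any sparsity.

For a larger set $R$, let $h(R)$ be the average of $h(A)$ over the subsets $A\subset R$ of size $\mathbf m$. If $R$ has more than $m_k$ units of every type $k$, define
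$$D_ih(R)=h(R)-h(R-i),\qquad Dh(R)=(D_ih(R))_i .$$
Note that $D_ih(R)=0$ for $i\notin R$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_4$ for the $\ell^4$ norm. Up to finite-sample factors, $\|Dh(R)\|^2$ is the multiway jackknife variance estimator.

Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, and let $\mathbf 1=(1,\dots,1)$.

**Theorem 3.** *Let $f$ be a kernel of order $\mathbf N$ with values in $[\delta,1-\delta]$, where $\delta\in(0,\frac12)$. Let $S$ have size $\mathbf N+\mathbf 1$. Then*
$$I(Ef)\le E\sqrt{I(f(S))^2+\|Df(S)\|^2}+C_\delta\sqrt{E\|Df(S)\|^2\;E\|Df(S)\|_4^4},$$
*where $C_\delta$ depends only on $\delta$.*

For a bounded centered kernel $T$, take $f=\frac12+tT$ and let $t\to0$. The last term is $O(|t|^3)$, and the terms of order $t^2$ give the Efron–Stein bound $\operatorname{Var}T(S)\le E\|DT(S)\|^2$. The full inequality also restricts the shape of the distribution.

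**Theorem 4.** *Consider a sequence of $[0,1]$-valued kernels $h$ of order $\mathbf m$ and sets $S$ of size $\mathbf N$. Suppose that $\min_kN_k\to\infty$, that $m_k/N_k\to p\in(0,1)$ for every $k$, and that $\max_i|D_ih(S)|\to0$ in probability. Then every subsequential limit law of $h(S)$ is a point mass at $0$, a point mass at $1$, or the law of*
$$\Phi(L\psi(Z))$$
*for a nondecreasing, 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$.*

Theorems 1 and 2 extend to $K$ types, with subsamples that contain $\lfloor pN_k\rfloor$ of the $N_k$ observed units of type $k$. Assumption 1(i) becomes the requirement that $T$ be a kernel, and the expansion in Theorem 2(b) has one sum of independent unit-level terms for each type. The proofs are written in this generality.

### 3.2. Means without a normal limit

Return to (2.1), and let $T$ be the subsample mean of a real array with $\theta=EX_{11}$. A *row mean* is the average of $X_{ij}-\theta$ over the columns of a subsample, for one row $i$. Column means are defined in the same way.

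**Corollary 1.** *Let $s_n^2=\operatorname{Var}T\in(0,\infty)$. Suppose that, for some $q>2$ and $C<\infty$, every row or column mean $\zeta$ satisfies $E|\zeta|^q\le C(E\zeta^2)^{q/2}$. Suppose also that every subsequential limit law of $(T-\theta)/s_n$ is symmetric with no atom at zero. Then Assumption 1 holds with $b=0$.*

The second condition covers normal limits. It also covers the limits $c_0Z_0+\sum_kc_kZ_kZ_k'$, in independent standard normal variables, that arise under fixed degenerate laws (Menzel, 2021). CMO exclude these by assuming that the interaction term is negligible. Under drifting laws, comparable linear and interaction terms can produce a skewed limit. Theorem 1 must then be used with $b>0$.

### 3.3. Non-smooth extremum estimators

Let $\hat\beta$ maximize a criterion $Q(\beta)$, $\beta\in\mathbb R^d$, computed from a subsample. Let $T$ and $\theta$ be the first coordinates of $\hat\beta$ and $\beta_0$. For constants $c_n,s_n>0$, put
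$$G_n(u)=c_n\{Q(\beta_0+s_nu)-Q(\beta_0)\}.$$
A superscript $(i)$ indicates that unit $i$ has been replaced as in Remark 1.

**Corollary 2.** *Suppose that $T$ is a kernel and that the following conditions hold.*

1. *$G_n$ converges weakly, uniformly on compact sets, to a continuous process with an almost surely unique maximizer $u^*$.*
2. *The first coordinate of $u^*$ is symmetric with no atom at zero.*
3. *$\|\hat\beta-\beta_0\|+\max_i\|\hat\beta^{(i)}-\beta_0\|=O_p(s_n)$.*
4. *$\max_i\sup_{\|u\|\le r}|G_n^{(i)}(u)-G_n(u)|\to0$ in probability for every $r$.*

*Then Assumption 1(ii)–(iii) holds with $b=0$.*

Symmetric limits arise under the cube-root asymptotics of Kim and Pollard (1990). They also arise in Gaussian regimes for non-smooth estimators with multiway data (see Chiang and Rafi, 2026). The interval (2.2) uses neither $s_n$ nor the limit process, so the same interval serves in every regime that satisfies the corollary.

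## 4. Numerical evaluation

The calculations in this section are analytic.

### 4.1. The constants in Theorem 1(c)

Let $b=0$ and $z=1.95996\ldots$. By Taylor's theorem,
$$\Pr\{|Z+\varepsilon|>z\}-0.05=\varepsilon^2x\phi(x)$$
for some $x$ with $|x-z|\le\varepsilon$. If $\varepsilon\le0.01$, then $x\phi(x)\le0.12$. It therefore suffices to show that $\varepsilon\le0.0012$ for $p=1/2$, and that $\varepsilon\le0.01$ for all $p$.

Take $p=1/2$ and $0\le e\le z$. By concavity of $\Phi$ on $[0,\infty)$,
$$E[\Phi(Z+e)-\Phi(z)]_+\le E[\Phi(Z)-\Phi(z-e)]_+=\tfrac12\Phi(e-z)^2 .$$
Hence
$$E\Phi(\min\{z,Z+e\})\ge\Phi(e/\sqrt2)-\tfrac12\Phi(e-z)^2.$$
At $e=0.0012$ the right side exceeds $0.500338-0.000316>\frac12$. So $\varepsilon<0.0012$.

For general $p$, let $W=\min\{z,Z+e\}$ with $e\ge0$. The function $t\mapsto\Pr(W>t)-\Pr(W<-t)$ is nonnegative on $(0,z)$ and nonpositive on $(z,\infty)$. Since $\phi(Lt)$ decreases in $t>0$,
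$$E\Phi(LW)-\tfrac12=\int_0^\infty L\phi(Lt)\{\Pr(W>t)-\Pr(W<-t)\}\,dt\ge L\phi(Lz)\,EW .$$
At $e=0.01$ we have $EW=0.01-E(Z+0.01-z)_+>0.01-0.0098>0$. So $\varepsilon<0.01$. This proves Theorem 1(c).

### 4.2. Random effect model

Let $X_{ij}=\theta+a_i+c_j+e_{ij}$ with independent centered Gaussian components. Let $V$ be the variance of the full-sample mean, and let $\lambda$ be the limiting share of $V$ due to the $e_{ij}$. The deviations of two independently drawn subsample means from the full mean are jointly normal given the subsamples, with correlation tending to zero. So $\hat F$ is asymptotically normal around the full mean, with variance
$$V\Big\{(1-\lambda)\frac{1-p}{p}+\lambda\frac{1-p^2}{p^2}\Big\}.$$
Multiplying by $L^2$ shows that (2.2) is asymptotically $\sqrt{1+\lambda/p}$ times as long as the interval based on the true variance.

The factor is $1$ in the non-degenerate case, and $\sqrt3$ for half-samples with independent cells. As $p\uparrow1$ it decreases to $\sqrt{1+\lambda}$, the factor that corresponds to the uncorrected statistic of CMO. Large $p$ requires extreme percentiles, so $p=1/2$ is the convenient choice.

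## Appendix A. Mathematical appendix

The proof of Theorem 1 uses Theorem 4. The proofs of Theorems 3 and 4 do not use Section 2.

### A.1. Proof of Theorem 1

Let $S$ be the set of observed units. Draw $A$ uniformly, and for each $k$ draw $J_k$ uniformly from $S_k\setminus A$. Let $i$ have type $k$. Given $i\in A$, the set $(A-i)\cup\{J_k\}$ is a uniform subsample of $S-i$. So, for every kernel $h$,
$$D_ih(S)=E^*\big[1\{i\in A\}\{h(A)-h((A-i)\cup\{J_k\})\}\big].\tag{A.1}$$
Take $h=1\{T\le\theta\}$ or $h=1\{T<\theta\}$. The integrand vanishes for all $i$ unless $|T(A)-\theta|$ is at most the largest change in $T(A)$ caused by one replacement. Taking the maximum over $i$ and then expectations gives (2.3).

**Step 1.** For each of (a) and (b), we construct a $[0,1]$-valued kernel $h$ such that

- $|Eh-\frac12|\le b_n$;
- $\max_i|D_ih(S)|\to0$ in probability;
- non-coverage implies $h(S)\notin[\gamma,1-\gamma]$.

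For $w\in[0,1]$, define
$$h_w=1\{T<\theta\}+w1\{T=\theta\}\quad\text{in (a)},\qquad h_w=\min\Big\{1,\Big(w+\frac{\theta-T}{s_n}\Big)_+\Big\}\quad\text{in (b)}.$$
In both cases $Eh_0\le\Pr(T<\theta)\le\frac12+b_n$ and $Eh_1\ge\Pr(T\le\theta)\ge\frac12-b_n$. By continuity in $w$, some $h=h_w$ has the first property.

In (a), $h(S)=(1-w)\hat F(\theta-)+w\hat F(\theta)$. The other two properties follow from Assumption 1(iii) and (2.2).

In (b), (A.1) gives $E\max_i|D_ih(S)|\le E\min\{1,\Delta_n/s_n\}\to0$. Also $\hat F(\theta-s_n)\le h(S)\le\hat F(\theta+s_n)$, which gives the third property.

**Step 2.** Pass to a subsequence along which the non-coverage tends to its upper limit and $h(S)$ converges in law. The mean of the limit is within $b$ of $\frac12$, so the limit is not a point mass at $0$ or $1$. By Theorem 4 it is the law of $\Phi(L\psi(Z))$, and
$$\big|E\Phi(L\psi(Z))-\tfrac12\big|\le b.\tag{A.2}$$
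By the portmanteau theorem, the limiting non-coverage is at most $\Pr\{|\psi(Z)|\ge z\}$.

Let $x_+=\inf\{x:\psi(x)\ge z\}$ and $x_-=\sup\{x:\psi(x)\le-z\}$. Since $b<\frac12-\gamma$, (A.2) excludes $x_+=-\infty$ and $x_-=+\infty$. If $x_+\ge z$ and $x_-\le-z$, then $\Pr\{|\psi(Z)|\ge z\}\le\alpha$, which suffices.

Suppose $x_+<z$, and put $e=z-x_+>0$. Since $\psi(x_+)=z$ and $\psi$ is nondecreasing and 1-Lipschitz,
$$\psi(x)\ge\min\{z,x+e\}\qquad\text{for all }x.$$
Together with (A.2) and (2.4), this gives $e\le\varepsilon$. It also shows that $\psi(x)\le-z$ implies $x+e\le-z$. By the definition of $x_+$, $\psi(x)\ge z$ implies $x+e\ge z$. Therefore
$$\Pr\{|\psi(Z)|\ge z\}\le\Pr\{|Z+e|\ge z\}\le\Pr\{|Z+\varepsilon|>z\}.$$
If $x_->-z$, apply the same argument to $x\mapsto-\psi(-x)$. Part (c) was proved in Section 4.1. ∎

### A.2. Proof of Theorem 2

(a) If an endpoint is farther than $t$ from $\theta$, then $P^*\{|T(A)-\theta|>t\}\ge\gamma$. By Markov's inequality, this has probability at most $\gamma^{-1}\Pr\{|T-\theta|>t\}$.

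(b) We use the following consequence of Hájek (1960).

> Let $x_1,\dots,x_N$ sum to zero and satisfy $\max_ix_i^2/\sum_ix_i^2\to0$. Suppose $m/N\to p\in(0,1)$. Then the sum of a simple random sample of $m$ of these numbers, divided by $\{p(1-p)\sum_ix_i^2\}^{1/2}$, converges in law to $N(0,1)$.

The same holds for a sum of $K$ independent such samples, with the maximum and the sum of squares taken over all types. To see this, pass to a subsequence along which each type's share of the sum of squares converges, and discard the types whose share vanishes.

For a unit $i$ of type $k$, let $\xi_i$ be its linear term, and let $\bar\xi_k$ be the full-sample mean of these terms. Put $x_i=(\xi_i-\bar\xi_k)/(m_k\sigma)$. Lindeberg's condition gives $\max_i|x_i|\to0$ and $\sum_ix_i^2\to p^{-2}$ in probability. By exchangeability and Markov's inequality, the $P^*$-probability that the remainder exceeds any fixed positive multiple of $\sigma$ tends to zero in probability.

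Hence the $P^*$-law of $\{T(A)-\theta-\sum_k\bar\xi_k\}/\sigma$ converges in probability to $N(0,L^{-2})$. The $\gamma$ and $1-\gamma$ quantiles of this limit are $-z$ and $z$, which gives the expansion of $q_\pm$. The coverage statement follows from the Lindeberg central limit theorem. ∎

### A.3. Proof of Theorem 3

In this proof, $C$ denotes constants that depend only on $\delta$. For a set $R$ of size at least $\mathbf N+\mathbf 1$, define
$$Y(R)=\big(I(f(R)),\,Df(R)\big),\qquad \Psi(R)=\|Y(R)\|\ge I(\delta).$$

**Step 1: Deleting one unit.** Let $R$ have size $\mathbf r\ge\mathbf N+\mathbf 1$, with $r_k\ge N_k+2$ for some type $k$. Write $\operatorname{av}_j$ for the average over $j\in R_k$. Put
$$a_j=D_jf(R),\qquad B_j=Df(R)-Df(R-j).$$
By the definition of the averages, $\operatorname{av}_jf(R-j)=f(R)$. Likewise $\operatorname{av}_jf(R\setminus\{i,j\})=f(R-i)$ for every $i$. If $i\in R_k$, this uses the fact that the term $j=i$ itself equals $f(R-i)$. Thus
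$$\operatorname{av}_ja_j=0,\qquad \operatorname{av}_jDf(R-j)=Df(R).\tag{A.3}$$
The $j$th coordinate of $Df(R-j)$ is zero. So the $j$th coordinate of $B_j$ is $a_j$, and $|a_j|\le\|B_j\|$.

Write $Y,\Psi$ for the values at $R$, and $Y_j,\Psi_j$ for the values at $R-j$. The function $I$ is smooth on $[\delta,1-\delta]$ and satisfies $II''=-1$. Expanding $I(f(R)-a_j)$ and using (A.3), we get
$$\operatorname{av}_j\langle Y_j,Y\rangle\ge\Psi^2-\tfrac12\operatorname{av}_ja_j^2-C\operatorname{av}_j|a_j|^3.\tag{A.4}$$
Because the $j$th coordinate of $Y_j$ vanishes, we may remove the $j$th coordinate of $Y$ before applying the Cauchy–Schwarz inequality. This gives
$$\langle Y_j,Y\rangle\le\Psi_j\sqrt{\Psi^2-a_j^2}\le\Psi_j\Big(\Psi-\frac{a_j^2}{2\Psi}\Big)=\Psi_j\Psi-\frac{a_j^2}2-\frac{a_j^2(\Psi_j-\Psi)}{2\Psi}.\tag{A.5}$$
The terms $a_j^2/2$ in (A.4) and (A.5) cancel. Also $|\Psi_j-\Psi|\le\|Y_j-Y\|\le C\|B_j\|$ and $\Psi\ge I(\delta)$. We conclude that
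$$\Psi(R)\le\operatorname{av}_j\Psi(R-j)+C\operatorname{av}_ja_j^2\|B_j\|.\tag{A.6}$$

**Step 2: Summing the errors.** Let $S=R^0\subset R^1\subset\cdots$, where each step adds one unit and the steps cycle through the types. Apply (A.6) to $R^t$, with the type added at step $t$. By exchangeability, $E\Psi(R^t-j)=E\Psi(R^{t-1})$. Summing and using the Cauchy–Schwarz inequality gives, for every $t$,
$$E\Psi(R^t)\le E\Psi(S)+C\Big(\sum_{\text{steps}}E\operatorname{av}_j\|B_j\|^2\Big)^{1/2}\Big(\sum_{\text{steps}}E\operatorname{av}_ja_j^4\Big)^{1/2}.\tag{A.7}$$

By (A.3), the term of the first sum at step $t$ equals $E\|Df(R^{t-1})\|^2-E\|Df(R^t)\|^2$. That sum is therefore at most $E\|Df(S)\|^2$.

For the second sum, put $n_k=N_k+1$. Iterating (A.3) shows that $Df(R)$ is the average of $Df(S')$ over the subsets $S'\subset R$ of size $\mathbf N+\mathbf 1$. For $j\in R_k$, only a fraction $n_k/r_k$ of these subsets contain $j$, and $D_jf(S')=0$ for the others. Hölder's inequality and exchangeability give
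$$E\operatorname{av}_ja_j^4\le\frac1{r_k}\Big(\frac{n_k}{r_k}\Big)^3E\sum_{j\in S_k}|D_jf(S)|^4 .$$
Each value $r_k>n_k$ occurs at exactly one step of type $k$, and $\sum_{r>n_k}n_k^3r^{-4}\le\frac13$. So the second sum is at most $\frac13E\|Df(S)\|_4^4$.

**Step 3: Passing to the limit.** Two independent uniform subsets of $R^t$ of size $\mathbf N$ are disjoint with probability tending to one as $t\to\infty$. Values of $f$ on disjoint sets are independent, so $\operatorname{Var}f(R^t)\to0$. Hence
$$E\Psi(R^t)\ge EI(f(R^t))\to I(Ef).$$
Combining this with (A.7) proves the theorem. ∎

### A.4. Proof of Theorem 4

We first bound the jackknife gradient for each realization of the data.

**Lemma 1.** *Suppose $\min_kN_k\to\infty$ and $m_k/N_k\to p\in(0,1)$ for every $k$. Let $h$ be any $[0,1]$-valued function on the subsets of size $\mathbf m$ of a set $S$ of size $\mathbf N$. Then $\|Dh(S)\|\le2L$ for all large $\mathbf N$, uniformly in $h$. Moreover, for every $\kappa>0$ there is $\eta>0$ such that, for all large $\mathbf N$ and all $h$,*
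$$\max_i|D_ih(S)|\le\eta\quad\Longrightarrow\quad\|Dh(S)\|\le L\,I(h(S))+\kappa.$$

*Proof.* Let $a=Dh(S)$, which we may assume is nonzero, and let $p_k=m_k/N_k$. The $a_i$ sum to zero within each type. For $i$ of type $k$,
$$\operatorname{Cov}^*(h(A),1\{i\in A\})=(1-p_k)a_i.$$
So $X=\sum_{i\in A}a_i$ satisfies
$$E^*X=0,\qquad E^*X^2=\{p(1-p)+o(1)\}\|a\|^2,\qquad E^*[h(A)X]=\{1-p+o(1)\}\|a\|^2,$$
with remainders that are uniform in $h$. With $W=X/(E^*X^2)^{1/2}$, it follows that
$$\|a\|=\{L+o(1)\}\,E^*[h(A)W].\tag{A.8}$$
Since $E^*[h(A)W]\le1$, the first claim follows.

If the second claim fails, there is a sequence along which $\max_i|a_i|\to0$, $h(S)\to\pi\in[0,1]$, and $\|a\|>LI(h(S))+\kappa$. By the central limit theorem stated in Appendix A.2, $W$ converges in law to $Z$. For every real $t$, using $0\le h\le1$ and $E^*W^2=1$,
$$E^*[h(A)W]\le t\,h(S)+E^*(W-t)_+\to t\pi+E(Z-t)_+ .$$
The infimum of the right side over $t$ is $I(\pi)$. This contradicts (A.8). ∎

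We now prove the theorem. Work along a subsequence on which $h(S)$ converges in law to a random variable $\Pi$.

**Step 1.** We show that every $C^2$ function $g:[0,1]\to[0,1]$ satisfies
$$I(Eg(\Pi))\le EI(g(\Pi))+L\,E\big[|g'(\Pi)|\,I(\Pi)\big].\tag{A.9}$$
It suffices to treat $g$ with values in $[\delta,1-\delta]$. The general case follows by applying this to $\delta+(1-2\delta)g$ and letting $\delta\downarrow0$. Constants below may depend on $g$, $p$ and $K$.

Define a kernel $f$ of order $\mathbf N$ by $f(R)=g(h(R))$. Let $S^+$ have size $\mathbf N+\mathbf 1$. In this step, $E^*$ denotes the average over subsets $R\subset S^+$ of size $\mathbf N$. Put
$$d_j(R)=g(h(R))-g(h(R-j)),\qquad \eta(R)=\max_j|D_jh(R)|.$$
Taylor's theorem gives $d_j(R)=g'(h(R))D_jh(R)+O(|D_jh(R)|^2)$. By Lemma 1, $\|Dh(R)\|$ is bounded. The $D_jh(R)$ sum to zero within each type. Therefore
$$\|d(R)\|\le|g'(h(R))|\,\|Dh(R)\|+C\eta(R),\qquad\|d(R)\|_4^4\le C\eta(R)^2,\tag{A.10}$$
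and, for each type $k$,
$$\frac1{N_k}\sum_{i\in R_k}g(h(R-i))=f(R)+O(1/N_k).\tag{A.11}$$

Next we compare $Df(S^+)$ with $E^*d(R)$. Fix $j\in S_k^+$.

- Given $j\notin R$, the set $R-j=R$ is a uniform subset of $S^+-j$ of size $\mathbf N$. The conditional mean of $g(h(R-j))$ is then $f(S^+-j)$.
- Given $j\in R$, the set $R-j$ can be generated by drawing such a subset and deleting a uniform unit of type $k$. By (A.11), the conditional mean is then $f(S^+-j)+O(1/N_k)$.

Thus $D_jf(S^+)=E^*d_j(R)+O(1/N_k)$, and
$$\|Df(S^+)-E^*d(R)\|\le C(\min_kN_k)^{-1/2}.$$
By hypothesis, $\eta(R)\to0$ in probability. Jensen's inequality, (A.10) and Lemma 1 now give
$$E\|Df(S^+)\|^2=O(1),\qquad E\|Df(S^+)\|_4^4\to0,$$
$$E\|Df(S^+)\|\le L\,E\big[|g'(h(S))|\,I(h(S))\big]+o(1).$$

Finally, $R$ is obtained from $S^+$ by $K$ successive uniform deletions, one of each type. By Lemma 1, applied at each intermediate size, the deletion of type $k$ changes $h$ by an amount with mean square $O(1/N_k)$. Since $g$ is Lipschitz, $E\,E^*|f(R)-f(S^+)|\to0$. Hence
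$$EI(f(S^+))=EI(g(h(S)))+o(1).$$
Apply Theorem 3 to $f$ and $S^+$, use $\sqrt{x^2+y^2}\le x+y$ for $x,y\ge0$, and pass to the limit. This gives (A.9).

**Step 2.** Let $F$ be the distribution function of $\Pi$, and let $u\in(0,1)$ be a point where $F$ has a finite derivative. For small $t>0$, choose a $C^2$ function $g:[0,1]\to[0,1]$ that equals $1$ on $[0,u]$, equals $0$ on $[u+t,1]$, and has $|g'|\le(1+t)/t$. Then (A.9) gives
$$I(Eg(\Pi))\le\{F(u+t)-F(u)\}\Big\{1+\frac{L(1+t)}t\max_{[u,u+t]}I\Big\}.$$
Letting $t\downarrow0$ yields $I(F(u))\le L\,I(u)F'(u)$.

Hence $G(x)=F(\Phi(Lx))$ satisfies $G'\ge I(G)$ almost everywhere. The increment of a nondecreasing function is at least the integral of its derivative. So
$$\Phi^{-1}(G(y))-\Phi^{-1}(G(x))\ge y-x\qquad\text{if }x<y\text{ and }0<G(x)\le G(y)<1.\tag{A.12}$$

If $G\equiv0$ or $G\equiv1$, then $\Pi=1$ or $\Pi=0$, respectively. Otherwise (A.12) forces $G(-\infty)=0$ and $G(\infty)=1$. Define
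$$\psi(x)=\inf\{s:G(s)\ge\Phi(x)\}.$$
Then $\psi$ is nondecreasing and $\Pi$ has the law of $\Phi(L\psi(Z))$.

If $\psi(x)\le s<t<\psi(y)$, then $\Phi(x)\le G(s)\le G(t)<\Phi(y)$. By (A.12), $t-s\le y-x$. Thus $\psi$ is 1-Lipschitz. ∎

### A.5. Proofs of the corollaries

In both corollaries we show that $\Delta_n=o_p(s_n)$ and that $(T-\theta)/s_n$ is tight, with symmetric limit laws that have no atom at zero. These facts give $b_n\to0$ and, by (2.3), $E\eta_n\to0$.

*Corollary 1.* Tightness follows from $s_n^2=\operatorname{Var}T$, and the form of the limits is assumed. Let $m=\lfloor pN\rfloor$, and let $\zeta_1,\dots,\zeta_{m+1}$ be the row means of the subsample and of the spare row. They are i.i.d. given the column shocks, hence nonnegatively correlated. So $s_n^2\ge E\zeta_1^2/m$. Replacing a row changes $T$ by at most
$$\frac2m\max_i|\zeta_i|=O_p\big(m^{1/q-1}(E\zeta_1^2)^{1/2}\big)=O_p(m^{1/q-1/2}s_n)=o_p(s_n).$$
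The same argument applies to columns. ∎

*Corollary 2.* By condition 3, a large ball contains $u^*$ and all the rescaled maximizers with probability arbitrarily close to one. On this event, condition 4 shows that each rescaled maximizer attains the supremum of $G_n$ over the ball up to a common $o_p(1)$ term.

By condition 1, the diameter of the set of $\kappa$-approximate maximizers of $G_n$ in the ball tends to zero as $n\to\infty$ and then $\kappa\downarrow0$, outside an event of arbitrarily small probability. Hence $\Delta_n=o_p(s_n)$. The argmax continuous mapping theorem gives $(\hat\beta-\beta_0)/s_n\to u^*$ in law, and condition 2 completes the proof. ∎
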